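# Reaching Clarke Stationary Points of Persistent-Homology-Based Losses in $O(1/\varepsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses built from persistence diagrams are neither smooth nor convex. Zhang, Yao, Wang and Chen stated an $O(1/\varepsilon)$ bound on the time gradient descent needs to pass a stopping test on such a loss, but their test does not certify stationarity. We give a deterministic algorithm that certifies a Clarke subgradient of squared norm at most $\varepsilon$ within $O(1/\varepsilon)$ iterations, each of polynomial cost. For an arbitrary smooth model, the certificate holds after shifting the filter values by at most a prescribed tolerance, and the dependence on $\varepsilon$ is optimal. When the filter values are optimized directly, no shift is needed. The main idea is to round the filter to a grid in a way that preserves its order and raises the loss only to second order. We also show that the shift cannot be removed in general, and that the stronger goal of directional stationarity is NP-hard.

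## 1 Introduction

Persistent homology summarizes the components, loops and voids of a function in a persistence diagram [9]. Losses defined on these diagrams are used to train models whose output should have a prescribed topology, for instance in image segmentation [12]. A recent survey is [3]. Such a loss depends on a pairing of critical vertices and on a matching between diagrams. Its gradient can jump whenever either one changes.

Carrière et al. [2] proved that subgradient descent on these losses converges asymptotically. Zhang, Yao, Wang and Chen [23] asked for a rate. Their main theorem states that gradient descent on a regularized loss stops within $O(1/\varepsilon)$ iterations for step sizes up to order $\sqrt\varepsilon$. Here stopping means that one step changes the loss by at most $\varepsilon$ while the pairing and the matching are held fixed. Section 5 shows that steps of order $\sqrt\varepsilon$ may never pass this test, while steps of order $\varepsilon$ can pass it at any point.

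The available rates to stationarity concern relaxed notions. A point is *Goldstein stationary* if a convex combination of gradients taken within distance $r$ of it has squared norm at most $\varepsilon$. The closest work to ours, by Leygonie, Carrière, Lacombe and Oudot [16], finds such a point in $O(1/\varepsilon+1/(r\sqrt\varepsilon))$ iterations. Each of their iterations samples every nearby stratum, and a filter on $n$ vertices can have $n!$ of them.

For general Lipschitz functions of $D$ variables, randomized methods find Goldstein points with $\tilde O(r^{-1}\varepsilon^{-3/2})$ or $\tilde O(Dr^{-1}\varepsilon^{-1})$ queries [22, 8]. The first bound is optimal up to logarithms for zero-respecting methods [14], and no deterministic method is dimension-free [13]. For the plain subgradient method on semialgebraic functions, Chzhen and Schechtman [4] bound Riemannian gradients on nearby strata, with an exponent that deteriorates with the rank of the stratification. Approaching a point with a small *Clarke* subgradient takes exponentially many queries for general Lipschitz functions [15].

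We show that persistence losses have enough structure to overcome this last barrier. Under assumptions no stronger than those of [23], we reach a Clarke stationary point, up to an arbitrarily small shift of the filter, at the rate of smooth gradient descent. In the setting of [16], where the filter values are the parameters, we reach a Clarke stationary point of the loss itself. In that setting we thus strengthen their certificate and replace their factorial cost per iteration by a polynomial one. To our knowledge, these are the first polynomial bounds for Clarke stationarity of such losses.

## 2 Background: Persistent Homology and Stationarity

**Filters and diagrams.** Fix a simplicial complex with vertices $1,\dots,n$ and $N$ simplices, a coefficient field, and a set of homology degrees. A *filter* $x\in\mathbb R^n$ gives each simplex the largest value among its vertices. The diagram $\mathrm{Dgm}(x)$ consists of the finite birth–death pairs of the sublevel filtration, together with the diagonal. The persistence $\mathrm{Pers}(p)$ of a point is its death minus its birth, and $\mathrm{TotPers}_k(x)=\sum_p\mathrm{Pers}(p)^k$. The bottleneck distance between $\mathrm{Dgm}(x)$ and $\mathrm{Dgm}(y)$ is at most $\|x-y\|_\infty$ [6].

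**Chambers and critical vertices.** An ordering $\pi$ of the vertices defines the closed *chamber*
$$\mathcal C_\pi=\{x:\ x_{\pi(1)}\le\dots\le x_{\pi(n)}\}.$$
Inserting the vertices in the order $\pi$ produces a multiset $\mathcal P_\pi$ of at most $N$ pairs $(b,d)$ of birth and death vertices. The sublevel filtration of any $x\in\mathcal C_\pi$ is a monotone reindexing of this filtration. Hence the off-diagonal points of $\mathrm{Dgm}(x)$ are the points $(x_b,x_d)$ with $(b,d)\in\mathcal P_\pi$ and $x_b<x_d$. This holds even when $x$ has ties [9, 16].

**Stationarity.** We write $\|\cdot\|$ for the Euclidean norm and $F'(W;w)$ for the one-sided directional derivative. The Clarke subdifferential [5] of a locally Lipschitz function $F$ is the convex set
$$\partial F(W)=\Big\{g:\ \langle g,\xi\rangle\le\limsup_{V\to W,\ t\downarrow0}\frac{F(V+t\xi)-F(V)}{t}\ \text{ for all }\xi\Big\}.$$
We call $W$ **$\varepsilon$-stationary** for $F$ if some $g\in\partial F(W)$ has $\|g\|^2\le\varepsilon$.

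**Fact 1.** *If $F'(W;w)=\langle g,w\rangle$ for all $w$ in a nonempty open set $U$, then $g\in\partial F(W)$.*

To see this, fix $\xi$, a point $w\in U$, and $s>0$ with $w+s\xi\in U$. As $t\downarrow0$, the quotient $[F(W+tw+ts\xi)-F(W+tw)]/(ts)$ tends to $\langle g,\xi\rangle$.

## 3 Main Result: Convergence Rate to Stationary Points

A model with parameter $W\in\mathbb R^D$ outputs a filter $f_W\in\mathbb R^n$, whose Jacobian we denote by $J(W)$. The target diagram $\mathrm{Dgm}^*$ is a multiset of $B$ off-diagonal points.

**Definition 1 (Regularized topology-aware loss [23]).** For an integer $k\ge1$ and weights $\lambda_{topo},\lambda_{reg}\ge0$, let
$$G(W)=L_{supv}(W)+h(f_W),\qquad h(x)=\lambda_{topo}\min_\gamma\sum_{p\in\mathrm{Dgm}^*}\|p-\gamma(p)\|^2+\lambda_{reg}\mathrm{TotPers}_k(x),$$
where $\gamma$ ranges over the injections of $\mathrm{Dgm}^*$ into $\mathrm{Dgm}(x)$.

We abbreviate $L_{supv}$ to $L$. For an *offset* $z\in\mathbb R^n$, the shifted loss is
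$$G_z(W)=L(W)+h(f_W+z).$$
It is a function of $W$ alone, and $\partial G_z$ is its subdifferential in $W$.

**Configurations.** A *configuration* $c=(\pi,\gamma)$ consists of an ordering $\pi$ and a map $\gamma$ sending each target point to the diagonal $\Delta$ or to a pair of $\mathcal P_\pi$, with no pair used twice. It defines the polynomial
$$H_c(x)=\lambda_{topo}\Big[\sum_{\gamma(p)=(b,d)}\|p-(x_b,x_d)\|^2+\sum_{\gamma(p)=\Delta}\tfrac12\mathrm{Pers}(p)^2\Big]+\lambda_{reg}\sum_{(b,d)\in\mathcal P_\pi}(x_d-x_b)^k.$$
The squared distance from $p$ to the diagonal is $\frac12\mathrm{Pers}(p)^2$, and pairs with $x_b=x_d$ lie on the diagonal. Therefore
$$h(x)=\min_\gamma H_{(\pi,\gamma)}(x)\qquad\text{for all }x\in\mathcal C_\pi. \tag{1}$$
We call $c$ *valid at* $x$ if $x\in\mathcal C_\pi$ and $H_c(x)=h(x)$. Finding a valid configuration takes one persistence computation and one assignment problem. We count the two together as one *diagram computation*.

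### 3.1 Rounding the filter, and the rationale

Descent is obstructed by values that are nearly tied. They place a kink just ahead of the current point, where no derivative at that point detects it. Exact ties are easier, because the Clarke subdifferential takes them into account.

We therefore move the filter onto the grid $\delta\mathbb Z^n$, where any two values are equal or at least $\delta$ apart. For $y\in\mathbb R^n$ and $\theta\in[0,1)$, put
$$y^\theta_v=\delta\lfloor y_v/\delta+\theta\rfloor .$$
This rounding stays in every closed chamber containing $y$, and its mean over $\theta$ is $y$. So some $\theta$ raises the loss by only $O(\delta^2)$. From a grid point that is not $\varepsilon$-stationary, one step lowers the loss by order $\delta\sqrt\varepsilon$. The gain exceeds the cost when $\delta$ is a small multiple of $\sqrt\varepsilon$.

A general model may be unable to output the rounded filter. We store the rounding errors in the offset $z$ and keep them below a tolerance $\rho$ with the penalty
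$$P(z)=\frac{2\Lambda}{\beta}\ln\Big(\frac1n\sum_v\cosh(\beta z_v)\Big),\qquad\beta=\frac{4\ln(2n)}{\rho}.$$
Here $\Lambda$ is a Lipschitz constant of $h$, specified in Section 4.

The individual tools are known. Rounding with a common threshold underlies the Lovász extension [17], and the hyperbolic cosine potential is Spencer's [19]. Our tie-breaking follows Nesterov's lexicographic differentiation [18]. The search for a direction adapts the methods of [21, 22, 8]. Tian and So [20] move points onto nearby kinks in order to *test* stationarity. Our contribution is to create ties at second-order cost with a bounded accumulated error, which makes it possible to *find* stationary points.

### 3.2 Optimization Algorithm and Convergence Rate

**Algorithm 1 (arbitrary models).** The input is $W_0$, $\varepsilon$, $\rho$ and a grid width $\delta$. Set $W=W_0$ and $z=0$, and repeat the following steps.

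1. *Reset.* If $\|z\|_\infty>\rho/2$, set $z=0$.
2. *Round.* Let $y=f_W+z$ and let $c$ be valid at $y$. Among the vectors $y^\theta$, choose $x$ minimizing $H_c(x)+P(x-f_W)$. Set $z=x-f_W$.
3. *Search.* Run the procedure of Lemma 4 at $(W,z)$. If it certifies stationarity, return $(W,z)$. Otherwise it gives a direction $u$.
4. *Step.* Replace $W$ by $W+\frac\delta2u$.

If $J(W)$ has full row rank, the parameters can absorb the rounding.

**Algorithm 2 (full-rank models).** The input is $W_0$, $\varepsilon$ and $\delta$. Set $W=W_0$ and repeat the following steps.

1. *Round.* Let $y=f_W$, let $c$ be valid at $y$, and let $A$ be the pseudoinverse of $J(W)$. Among the vectors $y^\theta$, choose $x$ minimizing $H_c(x)+\langle\nabla L(W),A(x-y)\rangle$.
2. *Absorb.* Set $W'=W+A(x-y)$ and $z=x-f_{W'}$.
3. *Search.* Run the procedure of Lemma 4 at $(W',z)$. If it certifies stationarity, return $W'$. Otherwise it gives a direction $u$.
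4. *Step.* Replace $W$ by $W'+\frac\delta2u$.

**Theorem 1 (Main theorem, informal).** *For every smooth model, Algorithm 1 finds an $\varepsilon$-stationary point of some $G_z$ with $\|z\|_\infty\le\rho$ in $O(\rho^{-1}\log(2n)/\varepsilon)$ iterations. If $f_W=W$, Algorithm 2 finds an $\varepsilon$-stationary point of $G$ itself in $O(n/\varepsilon)$ iterations. Both algorithms are deterministic, and an iteration needs $O(n^2\log(2/\varepsilon))$ diagram computations.*

## 4 A Complete Version of the Main Theorem

Let $\Omega\subseteq\mathbb R^D$ be a set of parameters, to be specified in each theorem.

- **Assumption 1 (A1).** Each coordinate of $W\mapsto f_W$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. Moreover $\|f_W\|_\infty\le R$ for $W\in\Omega$, and the target points lie in $[-R,R]^2$.
- **Assumption 2 (A2).** $L$ is nonnegative and has an $\ell$-Lipschitz gradient.

The assumptions of [23] give these with $\Omega=\mathbb R^D$, after a constant is added to $L$. We do not need $L$ to be Lipschitz or bounded above.

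Fix $\rho\in(0,\frac12]$ and let $Q_W=\{x:\|x-f_W\|_\infty\le2\rho\}$. Define the persistence moments
$$M_j=\sup\Big\{\sum_{(b,d)\in\mathcal P_\pi}(x_d-x_b)^j:\ W\in\Omega,\ \pi\text{ an ordering},\ x\in Q_W\cap\mathcal C_\pi\Big\}\le N(2R+2)^j,$$
with $0^0=1$. Remark 2 relates them to the constant used in [23]. Put
$$\Lambda=1+4(2R+1)B\lambda_{topo}+2k\lambda_{reg}M_{k-1},\qquad\Gamma=4B\lambda_{topo}+4k(k-1)\lambda_{reg}M_{k-2}.$$
The last term is absent when $k=1$, and any upper bounds may be used in place of $\Lambda$ and $\Gamma$. Finally, let
$$C_0=G(W_0),\qquad C_1=\sqrt{2\ell C_0}+\Lambda+1,\qquad C_2=\ell+\Lambda+\Gamma.$$

We count evaluations of $(L,\nabla L,f,J)$ and diagram computations. The remaining work is a polynomial number of exact operations on real numbers.

**Theorem 2 (Arbitrary models).** *Assume A1 and A2 with $\Omega=\mathbb R^D$, and let $\varepsilon\in(0,1]$. Set*
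$$\kappa=\frac{8\Lambda\ln(2n)}{\rho},\qquad\delta=\frac{\sqrt\varepsilon}{5(C_2+\kappa)}.$$
*Algorithm 1 stops within $1+40(C_2+\kappa)C_0/\varepsilon$ iterations. Its output satisfies*
$$\operatorname{dist}(0,\partial G_z(W))^2\le\varepsilon,\qquad\|z\|_\infty\le\rho,\qquad G(W)\le G(W_0)+\Lambda\rho/2.$$
*Each iteration uses one evaluation and*
$$O\big(\min\{C_1^2/\varepsilon,\ \min(n,D)^2\log(C_1/\varepsilon)\}\big) \tag{2}$$
*diagram computations.*

**Theorem 3 (Full-rank models).** *Assume A1 and A2 with $\Omega=\{W:G(W)\le G(W_0)\}$, and take $\rho=\frac12$ in the constants. Suppose that $J(W)J(W)^\top\succeq\sigma^2I$ on $\Omega$ for some $\sigma>0$. Let $\varepsilon\in(0,1]$ and $\delta=\sigma^2\sqrt\varepsilon/(5nC_2)$.*

*Then every completed iteration of Algorithm 2 decreases $G$, and the algorithm stops within $1+40nC_2C_0/(\sigma^2\varepsilon)$ iterations. Each iteration uses two evaluations and the number (2) of diagram computations. The output lies within distance $\varepsilon$ of a $2\varepsilon$-stationary point of $G$. If $f_W$ is affine in $W$, the output is itself $\varepsilon$-stationary for $G$.*

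In particular, Theorem 3 applies with $\sigma=1$ when $f_W=W$ and the initial sublevel set is bounded. The proofs rest on six lemmas. The first is proved in Appendix A.

**Lemma 1 (Bounds within a chamber).** *The function $h$ is locally Lipschitz. For $W\in\Omega$, it is $\Lambda$-Lipschitz on $Q_W$ with respect to $\|\cdot\|_\infty$. For every configuration $c=(\pi,\gamma)$, every $x\in Q_W\cap\mathcal C_\pi$ and all $\xi,\zeta$,*
$$\|\nabla H_c(x)\|_1\le\Lambda,\qquad|\xi^\top\nabla^2H_c(x)\zeta|\le\Gamma\|\xi\|_\infty\|\zeta\|_\infty .$$

The set $Q_W\cap\mathcal C_\pi$ is convex. So if $c$ is valid at $x$ and $x,x'\in Q_W\cap\mathcal C_\pi$, then (1) and Taylor's theorem give
$$h(x')\le H_c(x')\le h(x)+\langle\nabla H_c(x),x'-x\rangle+\tfrac\Gamma2\|x'-x\|_\infty^2. \tag{3}$$

**Lemma 2 (Cost of rounding).** *Suppose that the cube of radius $\delta$ around $y$ lies in some $Q_W$ with $W\in\Omega$. Let $c$ be valid at $y$. Let $S$ satisfy $S(y+\xi)\le S(y)+\langle\nabla S(y),\xi\rangle+\frac\mu2\|\xi\|_\infty^2$ for all $\xi$, where $\mu\ge0$. There are at most $n+1$ distinct vectors $y^\theta$, and the one minimizing $H_c+S$, call it $x$, satisfies*
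$$\|x-y\|_\infty\le\delta,\qquad h(x)+S(x)\le h(y)+S(y)+\tfrac12(\Gamma+\mu)\delta^2.$$

*Proof.* Each coordinate of $y^\theta$ is within $\delta$ of $y_v$ and jumps at most once as $\theta$ runs over $[0,1)$. This gives the count and the distance bound.

Write $c=(\pi,\gamma)$. The same nondecreasing map is applied to all coordinates, so $y^\theta\in\mathcal C_\pi$. By (3),
$$H_c(y^\theta)+S(y^\theta)\le h(y)+S(y)+\langle\nabla H_c(y)+\nabla S(y),\,y^\theta-y\rangle+\tfrac12(\Gamma+\mu)\delta^2.$$
Since $\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$, the inner product has mean zero over $\theta$. The minimum is at most the mean, and $h(x)\le H_c(x)$. ∎

The chain rule for Clarke subdifferentials is only an inclusion. At a tie, an arbitrary valid configuration may therefore give a vector outside $\partial G_z(W)$. The next lemma breaks ties so that this does not happen.

**Lemma 3 (Subgradients at ties).** *Let $x=f_W+z$, $J=J(W)$ and $u\in\mathbb R^D$. One diagram computation gives a configuration $c=(\pi,\gamma)$, valid at $x$, with the following properties.*

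*(a) If $v$ precedes $v'$ in $\pi$ and $x_v=x_{v'}$, then $(Ju)_v\le(Ju)_{v'}$.*

*(b) There is a nonempty open set $U\subseteq\mathbb R^D$ with $h'(x;Jw)=\langle\nabla H_c(x),Jw\rangle$ for all $w\in U$.*

*(c) The vector $g(u):=\nabla L(W)+J^\top\nabla H_c(x)$ belongs to $\partial G_z(W)$.*

*Proof.* For $\alpha\in\mathbb R$ and $a\in\mathbb R^D$, let
$$\mathrm{key}(\alpha,a)=(\alpha,\langle a,u\rangle,a^1,\dots,a^D),$$
and compare keys lexicographically. Let $a_v$ be row $v$ of $J$. Choose $\pi$ by sorting the keys $\mathrm{key}(x_v,a_v)$. Then choose $\gamma$ to minimize
$$\mathrm{key}\big(H_{(\pi,\gamma)}(x),\ b_\gamma\big),\qquad b_\gamma=J^\top\nabla H_{(\pi,\gamma)}(x).$$
Up to a constant, this key is a sum of vectors that each depend on a single pair $(p,\gamma(p))$. Its minimization is an assignment problem with $B$ copies of the diagonal. The Hungarian method solves it, since that method only adds, subtracts and compares costs. Validity and (a) are immediate.

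Let $u_\tau=u+(\tau,\tau^2,\dots,\tau^D)$. For small $\tau>0$, any two distinct vectors $a,a'$ among the finitely many $a_v$ and $b_{\gamma'}$ satisfy
$$\mathrm{key}(0,a)<\mathrm{key}(0,a')\ \Longrightarrow\ \langle a,u_\tau\rangle<\langle a',u_\tau\rangle.$$
These strict inequalities persist on an open neighbourhood $U$ of $u_\tau$.

Fix $w\in U$. Then $x+tJw\in\mathcal C_\pi$ for all small $t>0$. By (1), $h'(x;Jw)$ is the minimum of $\langle b_{\gamma'},w\rangle$ over those $\gamma'$ with $H_{(\pi,\gamma')}(x)=h(x)$. Our $\gamma$ attains this minimum, which proves (b).

Since $h$ is locally Lipschitz and $f_{W+tw}=f_W+tJw+o(t)$, we get $G_z'(W;w)=\langle g(u),w\rangle$ on $U$. Fact 1 gives (c). ∎

**Lemma 4 (Certify or find a direction).** *Suppose that $\|g(u)\|\le C_1$ for all $u$. With the number (2) of calls to Lemma 3, a deterministic procedure does one of the following.*

*(i) It collects vectors $g(u_i)$ whose convex hull contains a point of squared norm at most $\varepsilon$. This certifies that $W$ is $\varepsilon$-stationary for $G_z$.*

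*(ii) It finds $u$ with $\|u\|\le1$ and $\langle g(u),u\rangle\le-\sqrt\varepsilon/2$.*

*Proof.* We describe two procedures, both adapted from [8], and use the one with the smaller bound.

*Shortening a convex combination.* Start with $q_1=g(0)$. If $\|q_j\|^2\le\varepsilon$, we have (i). Otherwise put $u=-q_j/\|q_j\|$ and $g=g(u)$. If (ii) fails, then $\langle g,q_j\rangle<\|q_j\|^2/2$. Put $q_{j+1}=q_j+\alpha(g-q_j)$ with $\alpha=\|q_j\|^2/(8C_1^2)\le1$. Then
$$\|q_{j+1}\|^2\le\|q_j\|^2-\alpha\|q_j\|^2+4C_1^2\alpha^2=\|q_j\|^2-\frac{\|q_j\|^4}{16C_1^2}.$$
Thus $\|q_j\|^{-2}$ grows by at least $1/(16C_1^2)$ per call. The procedure ends within $\lceil16C_1^2/\varepsilon\rceil$ calls.

*Cutting planes.* Work in the span of $\nabla L(W)$ and the rows of $J(W)$. This space contains every $g(u)$ and has dimension $m\le\min(n+1,D)$. If some $g(u)$ vanishes, stop with (i). This covers the case $m=0$.

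Run the ellipsoid method from the unit ball. At a centre $u$ with $\|u\|>1$, keep the half $\{w:\langle u,w-u\rangle\le0\}$. At any other centre, compute $g(u)$ and stop if (ii) holds. If it fails, keep the half $\{w:\langle g(u),w-u\rangle\le0\}$. Each step multiplies the volume by at most $e^{-1/(2m+2)}$ [11]. After $1+\lceil2m(m+1)\ln(4C_1/\sqrt\varepsilon)\rceil$ steps, the ellipsoid contains no ball of radius $\sqrt\varepsilon/(4C_1)$.

We claim that (i) then holds. If not, the shortest vector $q$ in the convex hull has $\|q\|>\sqrt\varepsilon$, and every collected $g$ has $\langle g,q\rangle\ge\|q\|^2$. Consider the ball of radius $\sqrt\varepsilon/(4C_1)\le\frac14$ around $-\frac34q/\|q\|$. It lies in the unit ball. Each of its points $w$ satisfies
$$\langle g(u),w\rangle<-\sqrt\varepsilon/2<\langle g(u),u\rangle$$
at every queried centre $u$. So this ball survives all the cuts, which is a contradiction. ∎

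**Lemma 5 (Descent from a grid point).** *Suppose that $x=f_W+z$ lies in $\delta\mathbb Z^n$, and that the cube of radius $\delta/2$ around $x$ lies in some $Q_V$ with $V\in\Omega$. If $u$ is as in Lemma 4(ii), then*
$$G_z\big(W+\tfrac\delta2u\big)\le G_z(W)-\tfrac14\delta\sqrt\varepsilon+\tfrac18C_2\delta^2 .$$

*Proof.* Let $t=\delta/2$ and $J=J(W)$, and let $c=(\pi,\gamma)$ be the configuration defining $g(u)$. By A1, $\|Ju\|_\infty\le1$. Distinct coordinates of $x$ differ by at least $2t$, so adding $tJu$ does not reverse their order. Equal coordinates are handled by Lemma 3(a). Hence $x+tJu\in\mathcal C_\pi$.

The filters $x+tJu$ and $f_{W+tu}+z$ both lie in $Q_V$, and by A1 they differ by at most $t^2/2$ in each coordinate. Lemma 1 and (3) give
$$h(f_{W+tu}+z)\le h(x)+t\langle\nabla H_c(x),Ju\rangle+\tfrac12(\Gamma+\Lambda)t^2.$$
By A2, $L(W+tu)\le L(W)+t\langle\nabla L(W),u\rangle+\ell t^2/2$. Adding the two bounds gives
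$$G_z(W+tu)\le G_z(W)+t\langle g(u),u\rangle+C_2t^2/2,$$
and the claim follows. ∎

**Lemma 6 (The offset penalty).** *We have $P(0)=0$, $P\ge0$,*
$$P(z)\ge2\Lambda\|z\|_\infty-\Lambda\rho/2\qquad\text{and}\qquad\xi^\top\nabla^2P(z)\xi\le\kappa\|\xi\|_\infty^2 .$$

*Proof.* The average $\frac1n\sum_v\cosh(\beta z_v)$ equals $1$ at $z=0$. It is always at least $1$ and at least $e^{\beta\|z\|_\infty}/(2n)$. This proves the first three claims.

The quantity $\xi^\top\nabla^2P(z)\xi$ is $2\Lambda\beta=\kappa$ times the variance of a random variable that takes the values $\pm\xi_v$ with probabilities proportional to $e^{\pm\beta z_v}$. This variance is at most $\|\xi\|_\infty^2$. ∎

We can now prove the two theorems.

**Proof of Theorem 2.** Let $\Phi(W,z)=G_z(W)+P(z)\ge0$. We show by induction that after $t$ completed iterations,
$$\|z\|_\infty\le\rho\qquad\text{and}\qquad\Phi\le C_0-t\delta\sqrt\varepsilon/8. \tag{4}$$
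This holds for $t=0$. Note that $\delta\le1/(5\kappa)\le\rho/2$. Consider the next iteration.

*Reset.* If $\|z\|_\infty>\rho/2$, Lemma 6 gives $P(z)\ge\Lambda\|z\|_\infty$. By Lemma 1,
$$\Phi(W,0)=G(W)\le G_z(W)+\Lambda\|z\|_\infty\le\Phi(W,z).$$
So this step never raises $\Phi$, and it leaves $\|z\|_\infty\le\rho/2$. Applying Lemma 1 once more,
$$G(W)\le\Phi+\Lambda\rho/2\le C_0-t\delta\sqrt\varepsilon/8+\Lambda\rho/2. \tag{5}$$

*Round.* Apply Lemma 2 with $S(x)=P(x-f_W)$ and $\mu=\kappa$. The potential $\Phi$ rises by at most $(\Gamma+\kappa)\delta^2/2$. Afterwards $f_W+z\in\delta\mathbb Z^n$ and $\|z\|_\infty\le\rho/2+\delta\le\rho$.

*Search.* A nonnegative function with an $\ell$-Lipschitz gradient satisfies $\|\nabla L\|^2\le2\ell L$, and $L(W)\le C_0$ by (4). Also $\|J^\top\nabla H_c\|\le\|\nabla H_c\|_1\le\Lambda$. Hence $\|g(u)\|\le C_1$ and Lemma 4 applies. In case (i) the algorithm stops. Its output then has the three stated properties, the last one by (5).

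*Step.* In case (ii), Lemma 5 applies because $\rho+\delta/2\le2\rho$. Over the whole iteration, $\Phi$ changes by at most
$$\tfrac12(\Gamma+\kappa)\delta^2+\tfrac18C_2\delta^2-\tfrac14\delta\sqrt\varepsilon\ \le\ \tfrac58(C_2+\kappa)\delta^2-\tfrac14\delta\sqrt\varepsilon\ =\ -\tfrac18\delta\sqrt\varepsilon .$$

This proves (4). Since $\Phi\ge0$, at most $8C_0/(\delta\sqrt\varepsilon)=40(C_2+\kappa)C_0/\varepsilon$ iterations are completed. ∎

**Proof of Theorem 3.** Put $s=\sqrt n/\sigma$. By A1 we have $\sigma\le1$, so $s\ge1$. Also $s^2\delta=\sqrt\varepsilon/(5C_2)\le\frac15$. Consider an iteration that starts at $W\in\Omega$. Then $J(W)A=I$ and $\|A\xi\|\le s\|\xi\|_\infty$ for all $\xi$.

*Decrease.* We have $\|W'-W\|\le s\delta$, so A1 gives $\|z\|_\infty\le s^2\delta^2/2\le\delta/10$. Every filter used in this iteration is within $2\delta\le1$ of $f_W$, and so lies in $Q_W$. Lemma 2 with $\mu=0$ and A2 give
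$$G_z(W')=L(W')+h(x)\le G(W)+\tfrac12(\Gamma+\ell s^2)\delta^2.$$
Since $\|\nabla L(W')\|\le\sqrt{2\ell C_0}+\ell s\delta\le\sqrt{2\ell C_0}+1$, Lemma 4 applies at $(W',z)$.

In case (ii), let $W''=W'+\frac\delta2u$. Lemma 1 gives $G(W'')\le G_z(W'')+\Lambda s^2\delta^2/2$. Together with Lemma 5, this yields
$$G(W'')\le G(W)+\tfrac58C_2s^2\delta^2-\tfrac14\delta\sqrt\varepsilon=G(W)-\frac{\varepsilon}{40C_2s^2}.$$
So the iterates stay in $\Omega$, and the iteration bound follows from $G\ge0$.

*The output.* In case (i), $W'$ is $\varepsilon$-stationary for $G_z$. If $f$ is affine, then $z=0$ and we are done.

In general, consider the map $T(\xi)=\xi+x-f_{W+A\xi}$ on the cube $\|\xi\|_\infty\le2\delta$. Its derivative is
$$I-J(W+A\xi)A=\big(J(W)-J(W+A\xi)\big)A,$$
which has $\ell_\infty$ operator norm at most $2s^2\delta\le\frac25$. In particular, $J(W+A\xi)$ is surjective on this cube. Moreover $\xi_1:=T(0)=x-y$ has $\|\xi_1\|_\infty\le\delta$, so $T$ is a contraction of the cube into itself.

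Let $\xi^*$ be its fixed point, and put $W^*=W+A\xi^*$. Then $f_{W^*}=x$. From $T(\xi_1)-\xi_1=z$ we get $\|\xi^*-\xi_1\|_\infty\le\frac53\|z\|_\infty\le s^2\delta^2$. Hence
$$\|W^*-W'\|\le s^3\delta^2\le\frac{\varepsilon}{25C_2}.$$

The certificate consists of vectors $g_i=\nabla L(W')+J(W')^\top\nabla H_{c_i}(x)$. By Lemma 3(b) and the surjectivity of $J(W')$, the identity $h'(x;\xi)=\langle\nabla H_{c_i}(x),\xi\rangle$ holds on a nonempty open subset of $\mathbb R^n$. The preimage of this set under the surjection $J(W^*)$ is nonempty and open. So Fact 1 gives
$$g_i^*:=\nabla L(W^*)+J(W^*)^\top\nabla H_{c_i}(x)\in\partial G(W^*).$$
Finally, $\|g_i^*-g_i\|\le(\ell+\Lambda)\|W^*-W'\|\le\sqrt\varepsilon/25$. Some convex combination of the $g_i^*$ therefore has squared norm at most $(26/25)^2\varepsilon\le2\varepsilon$. ∎

**Remark 1 (Meaning of the offset).** Theorem 2 is a backward-error statement. At every parameter, the offset moves the diagram by at most $\rho$ in bottleneck distance and changes the loss by at most $\Lambda\rho$. If a single configuration is valid throughout $Q_W$ at the output, Lemma 1 gives the ordinary bound $\|\nabla G(W)\|\le\sqrt\varepsilon+\Gamma\rho$.

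**Remark 2 (The constants).** The analysis in [23] takes from [7] the bounds $\mathrm{TotPers}_j(f_W)\le C_X$ for $j=k-2,k-1$, with $k\ge3$. Under these bounds, bottleneck stability gives $M_j\le2^j\big(C_X+N(4\rho)^j\big)$. So for $4\rho\le N^{-1/(k-2)}$, the constants $\Lambda$ and $\Gamma$ are bounded in terms of $B$, $C_X$, $k$, $R$ and the two weights.

**Remark 3 (Other losses).** The proofs use only that $h\ge0$, the representation (1), the bounds of Lemma 1, and the assignment structure in Lemma 3. With adjusted $\Lambda$ and $\Gamma$, all of these hold for the $q$-th power of the full $q$-Wasserstein distance with ground norm $\ell_q$, for any $q\ge2$. The theorems thus apply without the two modifications of the loss made in [23]. They also cover the exponents $q>2$ left open there.

**Remark 4 (Adding a Goldstein certificate).** Stationarity for $G_z$ does not by itself imply Goldstein stationarity for $G$, but both can be obtained at the same point. Suppose that $L$ is Lipschitz and that $\rho\le r\sqrt\varepsilon/(8\Lambda)$. With high probability and polynomially many queries, the descent method of [8, Theorem 2.6] finds a Goldstein point $\bar W$ of radius $r/2$ without increasing $G$.

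Run Algorithm 1 from $\bar W$, and interrupt it if it moves farther than $r/2$. If it stops first, its output is also a Goldstein point of $G$ of radius $r$. Otherwise it has taken $t>r/\delta$ steps, and (5) shows that $G$ has dropped by at least $r\sqrt\varepsilon/16$. Alternating the two methods therefore ends within $1+16C_0/(r\sqrt\varepsilon)$ rounds.

## 5 Examples and Limits

The first two examples use a path on three vertices and homology in degree $0$. The filter is $f_W=(\phi(W),1,-\phi(W))$ with $|\phi|\le\frac14$. The target is the single point $(-1,1)$, and the weights are $\lambda_{topo}=1$ and $\lambda_{reg}=1/k$. The only finite diagram point is $(|\phi|,1)$, and it is closer to the target than the diagonal is. Hence
$$h(f_W)=\psi(|\phi(W)|),\qquad\psi(t)=(1+t)^2+(1-t)^k/k,\qquad1\le\psi'\le\tfrac52\ \text{ on }[0,\tfrac14].$$

**Plain gradient descent.** The algorithm of [23] takes gradient steps of size $\eta$ on the loss $G_t$ of the current configuration. It stops when $|G_t(W_{t+1})-G_t(W_t)|\le\varepsilon$.

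**Proposition 1.** *Let $L=0$ and $\phi(W)=\frac14\sin W$. There is a constant $\eta_0>0$ such that, if $128\varepsilon<\eta\le\eta_0$, this algorithm never stops from any $W_0\in[-1,1]$.*

*Proof.* Each $G_t$ is one of the two functions $\psi(\pm\phi)$. Let $1/\eta_0\ge1$ bound their second derivatives. For $W_t\in[-1,1]$, the derivative $G_t'(W_t)$ has magnitude in $[\frac18,\frac58]$, and it has the sign of $W_t$ when $W_t\ne0$. So the iterates stay in $[-1,1]$. Each step lowers $G_t$ by at least $\eta\,G_t'(W_t)^2/2\ge\eta/128>\varepsilon$. ∎

For small $\varepsilon$, this range contains the steps of order $\sqrt\varepsilon$ permitted by [23, Theorem 2]. The step size in that theorem must therefore be reduced to $O(\varepsilon)$. But the functions $G_t$ are uniformly Lipschitz under the assumptions of [23]. So when $\eta$ is a small enough multiple of $\varepsilon$, the test passes in the first iteration from every starting point.

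**The rate and the offset.**

**Proposition 2.** *(a) In sufficiently high dimension $D$, the guarantee of Theorem 2 requires $\Omega(\ell C_0/\varepsilon)$ evaluations, even for randomized algorithms.*

*(b) Let $\varepsilon\le1/400$. Under A1 and A2, no deterministic algorithm with a bounded number of evaluations always returns an $\varepsilon$-stationary point of $G$ itself. This holds already for $D=1$ and $n=3$.*

*Proof.* (a) Take the zero filter and an empty target. Then every $G_z$ differs from $L$ by a constant. By [1], finding a point with $\|\nabla L\|^2\le\varepsilon$ takes $\Omega(\ell C_0/\varepsilon)$ queries over the functions with $\ell$-Lipschitz gradient and $L(W_0)-\inf L\le C_0$. Adding a constant makes $L(W_0)=C_0$ and $L\ge0$.

(b) On the path, take $L=W^2/2$ and $\phi=\frac15\tanh+\chi$. Here $\chi$ is smooth and supported in $(-1,1)$, and $\chi,\chi',\chi''$ have sup norms below $10^{-3}$. Then $\phi$ is increasing, $\phi'\ge0.08$ on $[-1,1]$, and the root of $\phi$ lies in $[-0.02,0.02]$. At every other point $|G'|\ge0.06>\sqrt\varepsilon$. So the algorithm must return the root exactly.

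Count its output as a final query. Suppose that $\chi$ has been chosen so that the first $j$ queries miss the root. If query $j+1$ is the root, add to $\chi$ a sufficiently small bump that is nonzero there and vanishes near the earlier queries. The earlier answers are unchanged, and now the first $j+1$ queries miss the root. By induction, some $\chi$ makes every query miss. ∎

**Stronger stationarity.** A Clarke stationary point may still have a descent direction. One could ask instead for $G'(W;u)\ge-\sqrt\varepsilon\|u\|$ for all $u$. The next result, proved in Appendix B, rules out this strengthening of Theorem 3 unless $\mathrm P=\mathrm{NP}$. Related hardness results for testing stationarity appear in [20].

**Proposition 3.** *Finding such a point is NP-hard. This holds even when $f_W=W$, $L(W)=\frac12\|W-y\|^2$, $k=1$, $B=0$, and $1/\varepsilon$ and all constants of Theorem 3 are polynomial in the size of the complex.*

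## 6 Conclusion

Persistence losses can be driven to Clarke stationarity deterministically, in $O(1/\varepsilon)$ iterations of polynomial cost. The reason is that a filter can be rounded to a grid without bias and without leaving its chamber. For general models the certificate involves an offset of size $\rho$, and our bound grows like $1/\rho$. We do not know whether this dependence on $\rho$, or the number of diagram computations per iteration, is optimal.

## Appendix A: Proof of Lemma 1

Let $x\in Q_W\cap\mathcal C_\pi$, so that $\|x\|_\infty\le R+1$.

A matching term $\|p-(x_b,x_d)\|^2$ has a gradient of $\ell_1$ norm at most $4(2R+1)$. Its Hessian form is $2\xi_b\zeta_b+2\xi_d\zeta_d$, which is at most $4\|\xi\|_\infty\|\zeta\|_\infty$ in absolute value. There are at most $B$ such terms.

A regularization term $(x_d-x_b)^k$ has a gradient of $\ell_1$ norm $2k(x_d-x_b)^{k-1}$. Its Hessian form is
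$$k(k-1)(x_d-x_b)^{k-2}(\xi_d-\xi_b)(\zeta_d-\zeta_b).$$
Summing all terms with their weights gives the two bounds on $H_c$.

A segment in $Q_W$ splits into finitely many closed segments, each contained in one chamber. On each of them, (1) expresses $h$ as a minimum of functions that are $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. So $h$ is $\Lambda$-Lipschitz on $Q_W$. The same argument works on any bounded cube with some finite constant, so $h$ is locally Lipschitz. ∎

## Appendix B: Proof of Proposition 3

**A cut problem.** Given polynomially bounded integer weights $w_{ij}$ on the pairs of $\{1,\dots,m\}$, let $w(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. It is NP-hard to decide whether some $S$ has $w(S)<0$.

To see this, take a graph with $\nu$ vertices and edge set $E$, and a threshold $q$. Deciding whether some cut has more than $q$ edges is NP-hard [10]. Give each edge weight $-1$. Add two new vertices, joined to each old vertex with weight $M=|E|+1$ and to each other with weight $q-\nu M$. A cut separating the new vertices has weight $q$ minus the number of old edges it cuts. Every other nontrivial cut has weight at least $2M-|E|>0$.

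Replacing each $w_{ij}$ by $m^2w_{ij}+1$ preserves the answer. So we may also assume that $w(S)\ne0$ for every nonempty proper subset $S$.

**The complex.** Use homology in degree $2$ and $\lambda_{reg}=1$. Start with the vertices $1,\dots,m$. For each pair $i,j$, add $2|w_{ij}|$ gadgets. Each gadget has four new *anchor* vertices, which span the boundary sphere of a tetrahedron.

- If $w_{ij}>0$, fill the sphere by coning it from $i$, and then subdivide one of the four resulting tetrahedra with $j$ as its interior vertex.
- If $w_{ij}<0$, cone the sphere from $i$ and, separately, from $j$.

Suppose that all anchor values are below $x_1,\dots,x_m$. Then each gadget has exactly one bar in degree $2$, born at its highest anchor. The bar dies at $\max(x_i,x_j)$ in the first case and at $\min(x_i,x_j)$ in the second.

At every level, a gadget meets the union of the others in a subcomplex of one edge. By the Mayer–Vietoris sequence, the barcode in degree $2$ is the union of the barcodes of the gadgets. Hence
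$$h=\varphi(x)+\sum_ia_ix_i+(\text{a function of the anchors}),$$
where $\varphi(x)=\sum_{i<j}w_{ij}|x_i-x_j|$ and $a_i=\sum_j|w_{ij}|$.

**The reduction.** Set $y_i=a_i$ for $i\le m$, and $y_v=-4N-3$ at the anchors. Let $\sqrt\varepsilon=1/(4m)$ and $W_0=y$. The initial sublevel set lies within $\sqrt{2C_0}$ of $y$, and all constants are polynomial in $m$.

Let $W$ satisfy $G'(W;u)\ge-\sqrt\varepsilon\|u\|$ for all $u$. Since $h$ is $2N$-Lipschitz for $\|\cdot\|_\infty$, testing the coordinate directions gives $\|W-y\|_\infty\le2N+1$. So all anchors lie strictly below the other vertices. As a function of the first $m$ coordinates $x$, the loss near $W$ is therefore $\frac12\|x\|^2+\varphi(x)$ plus a constant.

We claim that there is no negative cut if and only if $\|x\|\le\sqrt\varepsilon$.

Suppose that there is no negative cut. Then $\varphi(x)=\int w(\{i:x_i>t\})\,dt\ge0$. The direction $-x$ gives $\|x\|^2+\varphi(x)\le\sqrt\varepsilon\|x\|$, so $\|x\|\le\sqrt\varepsilon$.

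Conversely, suppose that $\|x\|\le\sqrt\varepsilon$. Then for every $S$,
$$\varphi'(x;\pm\mathbf 1_S)\ge-2\sqrt{\varepsilon m}>-1.$$
If $x$ were not constant, the set $S$ of its largest coordinates would satisfy $\varphi'(x;\pm\mathbf 1_S)=\pm w(S)$. This is impossible, because $w(S)$ is a nonzero integer. So $x$ is constant, and $w(S)=\varphi'(x;\mathbf 1_S)>-1$ for every $S$. Hence no cut is negative.

The point $W$ therefore decides the cut problem. ∎
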